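# Interactive Distributed Detection: Exact Asymptotics of the Gain from Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tandem networks with conditionally independent observations and sample-by-sample processing, Akofor and Chen showed that an initial message from the fusion center does not change the Stein exponent. This paper compares the optimal miss probabilities themselves. Under third moment conditions, their ratio at a fixed false alarm level is bounded in the sample size $n$, however long the initial message is. Under a density condition and an exponential moment condition, the ratio tends to one at every fixed level other than $1/2$, and also at vanishing levels. The level $1/2$ is a true exception. If the optimal quantizer is unique and nondegenerate, the ratio is $1+\kappa Q_m/n+o(1/n)$ with explicit constants, and a Lloyd–Max quantizer of the fusion center's log-likelihood ratio is an asymptotically optimal initial message. Multiple sensors, soft outputs and multiple-step interaction are also treated.

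## I. Introduction

In a two-sensor tandem network, sensor Y quantizes its observation and reports to sensor X, which acts as the fusion center (FC). This is the YX process. In the interactive XYX process, X first sends a message $u=\gamma(x)$, and Y uses it to choose its quantizer. Interactive fusion was studied in the Bayesian setting in [1] and in the Neyman–Pearson (NP) setting by Akofor and Chen [2]. They showed numerically that interaction can help with one sample. Their main result [2, Prop. IV.1] is that, for $n$ samples processed one at a time, the two processes have the same Stein exponent.

Several related results say that feedback does not help to first order. Tay [3] proves equality of error exponents for a range of feedback architectures, and Hayashi [4] does so for adaptive channel discrimination. Kazemi, Pensia and Jog [5] show that sequential interaction changes the sample complexity by at most a constant factor. These works allow feedback across samples, which the model of [2] does not. Closer to our level of precision, Chen and Papamarcou [6] bound the ratio of the Bayes errors of identical and non-identical quantizers in a parallel network without feedback. For interactive fusion, we know of no asymptotic comparison finer than equality of exponents.

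Let $\beta_{n,m}$ be the least miss probability when the initial message takes $m$ values, so that $m=1$ is the YX process. Equality of exponents says only that $\beta_{n,1}/\beta_{n,m}=e^{o(n)}$. We ask:

1. How large can this ratio be?
2. How fast does the fixed sample advantage disappear, and what should the FC send?

Theorem III.1 shows that the ratio is bounded. Theorem IV.1 shows that it tends to one, apart from an exception at level $1/2$. Theorem IV.2, our main result, gives
$$\frac{\beta_{n,1}}{\beta_{n,m}}=1+\frac{\kappa Q_m}{n}+o\Big(\frac1n\Big)$$
and evaluates every choice of initial messages to the same precision. The last two theorems also cover exponentially small false alarm levels. The three theorems use successively stronger assumptions. At any fixed level, all of these hold in the Gaussian example of [2], for all noise variances.

Section II sets up the decision problem. Section III proves the bound on the ratio. Section IV gives the exact asymptotics and the Gaussian example. Generalizations are in Section V, and Section VI concludes.

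**Notation:** *$P_i$ and $E_i$ are probability and expectation under $H_i$. Logarithms are natural, and a dot denotes $\partial/\partial s$. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $n$ or on the strategy.*

## II. The underlying decision problem

The pairs $(x_k,y_k)$, $k\le n$, are i.i.d. with law $p_i(x)p_i(y)$ under $H_i$, $i=0,1$. The two laws are mutually absolutely continuous. Put
$$\ell=\log\frac{p_0(x)}{p_1(x)},\qquad \ell_Y=\log\frac{p_0(y)}{p_1(y)}.$$
Let $\mathcal D$ be any nonempty family of possibly randomized quantizers of $y$ into a fixed finite alphabet. For $\delta\in\mathcal D$, let $p_i(v|\delta)$ be the output law and let $r_\delta(v)=\log[p_0(v|\delta)/p_1(v|\delta)]$.

A *rule* for one sample is $\omega=(\gamma;\delta_1,\dots,\delta_m)$. Sensor X sends $u=\gamma(x)\in\{1,\dots,m\}$, and Y returns $v=\delta_u(y)$. The rule is *one-way* if $\delta_1=\dots=\delta_m$. A *strategy* assigns a rule to each sample, and the rules may vary with $k$ in both processes. The FC decides from $(x^n,v^n)$, whose log-likelihood ratio is the sum of independent terms
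$$S=\sum_{k=1}^nZ_k,\qquad Z_k=\ell(x_k)+r_{\delta_{k,u_k}}(v_k).\tag{1}$$

Let $\beta_{n,m}(\alpha)$ be the infimum of the miss probability over all strategies and tests with false alarm probability at most $\alpha$. Let $\beta_n(\gamma^n;\alpha)$ be the same infimum when $\gamma^n=(\gamma_1,\dots,\gamma_n)$ is prescribed.

For $s<1$, define $M_X(s)=E_0e^{-s\ell}$ and
$$M(\delta,s)=E_0e^{-sr_\delta},\qquad d(\delta,s)=\frac{1-M(\delta,s)}{s(1-s)},\qquad F(s)=\sup_{\delta\in\mathcal D}d(\delta,s).\tag{2}$$
By continuity, $d(\delta,0)$ is the Kullback–Leibler (KL) distance $E_0r_\delta$. The common exponent found in [2] is $K_*=E_0\ell+F(0)$.

For functions of $x$, the symbols $P_s,E_s,\operatorname{Var}_s$ refer to the tilted law $e^{-s\ell}p_0(x)/M_X(s)$. Then
$$M_k(s):=E_0e^{-sZ_k}=M_X(s)\big[1-s(1-s)E_s\,d(\delta_{k,u_k},s)\big].\tag{3}$$
Finally, let $g(z)=\min(1,e^{-z})$ and
$$J_\delta(z)=g(-z)-E_0g(r_\delta-z)=\min(1,e^z)-\sum_v\min\big(p_0(v|\delta),e^zp_1(v|\delta)\big).\tag{4}$$
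This function is nonnegative and vanishes outside $[\min r_\delta,\max r_\delta]$. Part (a) of the next lemma is a form of the known representation of divergences by statistical information [7].

**Lemma II.1.** *(a) If $w$ is continuous and $\psi''+\psi'=w$, then $\int wJ_\delta\,dz=E_0\psi(r_\delta)-\psi(0)$. In particular,*
$$d(\delta,s)=\int e^{-sz}J_\delta(z)\,dz,\tag{5}$$
*so $d(\delta,\cdot)$ and $F$ are convex.*

*(b) Suppose $E_0e^{a\ell}+E_0e^{a\ell_Y}<\infty$ for some $a>0$. On compact subsets of $(-a,1)$, and for each $i\ge0$, the quantities $\int|z|^ie^{-sz}J_\delta\,dz$, $E_0|Z_k|^ie^{-sZ_k}$ and $1/M_k(s)$ are bounded uniformly over all quantizers and rules.*

*Proof.* (a) We may assume that $w$ has compact support. Since $-(g''+g')$ is the unit mass at zero, $\psi(r)=-\int w(z)g(r-z)\,dz$ is a solution. For this solution the identity follows from (4). Other solutions differ by $c_1+c_2e^{-r}$, which contributes nothing because $E_0e^{-r_\delta}=1$. For (5), take $\psi(r)=-e^{-sr}/[s(1-s)]$, or $\psi(r)=r$ if $s=0$.

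(b) Jensen's inequality gives $M(\delta,-a)\le E_0e^{a\ell_Y}$, which bounds $d(\delta,-a)$ and $M_k(-a)$. For $0<s'<1$, we have $d(\delta,s')\le1/[s'(1-s')]$ and $M_k(s')\le1$. Now use $|z|^ie^{-sz}\le C(e^{az}+e^{-s'z})$ with $s'$ close to one. Lastly, $M_k(s)\ge e^{-sE_0Z_k}$ and $0\le E_0Z_k\le E_0\ell+E_0\ell_Y$. ∎

A *threshold quantizer* divides the range of a sensor's log-likelihood ratio into intervals, with ordered thresholds in $[-\infty,\infty]$. The following is the usual optimality property of such quantizers [8], in the form we need.

**Lemma II.2.** *Let $y$ consist of the conditionally independent observations of one or more sensors, each with an atomless log-likelihood ratio. Let $\mathcal D$ allow each sensor any quantizer with a given number of levels. Restricting $\mathcal D$ to threshold quantizers changes neither $\beta_{n,m}$ nor $\beta_n(\gamma^n;\cdot)$.*

*Proof.* Fix a strategy, a test, and all quantizers except that of one sensor for one pair $(k,u)$. Write $\ell_Y$ for this sensor's log-likelihood ratio. Up to additive constants, the two error probabilities are $\sum_va_vp_0(v)$ and $\sum_vb_vp_1(v)$. The pairs attainable by randomized quantizers form a compact convex set. Choose a minimal pair below the given one. It minimizes a linear combination with weights $w_0,w_1\ge0$, not both zero.

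If both weights are positive, the output almost surely minimizes $w_0a_v+w_1b_ve^{-\ell_Y}$. After outputs with equal $(a_v,b_v)$ are merged, ties have probability zero, so this is a threshold quantizer. If $w_1=0$, only outputs with least $a_v$ occur. Always sending the one among them with least $b_v$ then does at least as well. The case $w_0=0$ is symmetric. Repeat for each quantizer. ∎

## III. The Neyman–Pearson test at a fixed level

The first result needs no densities and no regularity of $\mathcal D$. In particular, it covers finite alphabets.

**Theorem III.1.** *Suppose $E_0|\ell|^3+E_0|\ell_Y|^3<\infty$ and $U_X:=\operatorname{Var}_0\ell>0$. For each $\alpha\in(0,1)$ there is a constant $C$ such that, for all $n$ and $m$,*
$$\beta_{n,m}(\alpha)\le\beta_{n,1}(\alpha)\le C\,\beta_{n,m}(\alpha).$$

*Proof.* The first inequality is clear. For the second we may take $n$ large, since $\beta_{n,m}$ is at least the centralized miss probability, which is positive.

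The moments $E_0|r_\delta|^3$ are uniformly bounded. Indeed, $P_0(r_\delta<-t)\le e^{-t}$, and Jensen's inequality gives $E_0(r_\delta^+)^3\le E_0(\ell_Y^+)^3$.

Let $\beta$ be the miss probability of a strategy under its NP test, and write $\operatorname{Var}_0S=nw$. Let $z_\alpha$ be the standard normal $\alpha$-quantile. If $w\ge U_X/2$, then
$$-\log\beta=E_0S+z_\alpha\sqrt{nw}+\tfrac12\log n+O(1).\tag{6}$$
This is Strassen's expansion [9], and it follows from the Berry–Esseen theorem as follows. The NP threshold is $\lambda=E_0S+z_\alpha\sqrt{nw}+O(1)$. Under $H_0$, the sum $S$ lies in any unit interval with probability $O(n^{-1/2})$, and in $(\lambda,\lambda+C]$ with probability at least $n^{-1/2}$ for large $C$. Since $E_0[e^{-S};S>\lambda]\le\beta\le E_0[e^{-S};S\ge\lambda]$, we get $\beta\asymp e^{-\lambda}/\sqrt n$.

Now take a strategy with $\beta\le\beta_{n,1}$. Put $\Delta(\delta)=F(0)-d(\delta,0)$, $U(\delta)=\operatorname{Var}_0r_\delta$ and $\ell^\circ=\ell-E_0\ell$. Both $\Delta$ and $U$ are nonnegative and bounded. Let $\langle\cdot\rangle$ average over a uniform $k$ and over $x\sim p_0$, with $\delta=\delta_{k,\gamma_k(x)}$. Then
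$$E_0S=n(K_*-\langle\Delta\rangle),\qquad w=w_0-2\langle\ell^\circ\Delta\rangle+O(\langle\Delta\rangle),\qquad w_0=U_X+\langle U\rangle.$$
By (6), $-\log\beta_{n,1}\ge nK_*-C\sqrt n$. By Chebyshev's inequality, $-\log\beta\le E_0S+C\sqrt n$. Hence $\langle\Delta\rangle=O(n^{-1/2})$. The Cauchy–Schwarz inequality then gives $\langle\ell^\circ\Delta\rangle\to0$, so (6) applies. With $\varepsilon=2z_\alpha/[\sqrt n(\sqrt w+\sqrt{w_0})]$, it becomes
$$-\log\beta=nK_*-n\langle(1+\varepsilon\ell^\circ)\Delta\rangle+z_\alpha\sqrt{nw_0}+\tfrac12\log n+O(1).$$

Let $\langle\cdot\rangle'$ be the average reweighted in proportion to $(1+\varepsilon\ell^\circ)^+$. The negative part of $1+\varepsilon\ell^\circ$ has mean at most $\varepsilon^2U_X=O(1/n)$. Therefore
$$\langle\Delta\rangle'=\langle(1+\varepsilon\ell^\circ)\Delta\rangle+O(1/n),\qquad\langle U\rangle'=\langle U\rangle+O(n^{-1/2}).$$
By Carathéodory's theorem, $(\langle\Delta\rangle',\langle U\rangle')$ is a convex combination of the points $(\Delta(\delta),U(\delta))$ of three quantizers. Use these in a one-way strategy, with proportions rounded to multiples of $1/n$. By (6), its miss probability is within a constant factor of $\beta$. ∎

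Thus the two processes have the same terms of orders $\sqrt n$ and $\log n$ in $-\log\beta$, as well as the same exponent.

## IV. The exact asymptotics of the Neyman–Pearson test

From now on $m$ is fixed, and we assume the following.

**(A)** $E_0e^{a\ell}+E_0e^{a\ell_Y}<\infty$ for some $a>0$, and $\ell$ has a bounded density under each hypothesis.

The level may depend on $n$. Put $\Lambda_*(s)=\log M_X(s)+\log[1-s(1-s)F(s)]$, and define the Hoeffding exponent
$$\mathcal E(\rho)=\sup_{0<s<1}\frac{-\Lambda_*(s)-(1-s)\rho}{s}.\tag{7}$$
Call the levels $\alpha_n\in(0,1)$ *admissible* if $\limsup\alpha_n<1$, $-n^{-1}\log\alpha_n\to\rho\in[0,\infty)$ and $\mathcal E(\rho)>0$. Letting $s\downarrow0$ gives $\mathcal E(0)\ge K_*>0$, so every fixed level is admissible. Let $\mathcal S=\{0\}$ if $\rho=0$, and let $\mathcal S$ be the set of maximizers in (7) if $\rho>0$.

### A. The gain from interaction

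**Theorem IV.1.** *Assume (A), let $\alpha_n$ be admissible, and put $R_n=\beta_{n,1}(\alpha_n)/\beta_{n,m}(\alpha_n)$.*

*(a) $R_n$ is bounded.*

*(b) If $\sqrt n\,|\alpha_n-\frac12|\to\infty$, or if $F$ is differentiable at $0$, then $R_n\to1$.*

*(c) If $\alpha_n=\frac12$, $m\ge2$, $F$ is not differentiable at $0$, and the support of $\ell$ is unbounded in both directions, then $\liminf R_n>1$.*

The rate of convergence requires a nondegenerate optimum.

**(R)** $\mathcal S=\{s_*\}$ and $\mathcal D=\{\delta_\theta:\theta\in\Theta\}$ with $\Theta\subset[-\infty,\infty]^p$. There is an interior point $\theta^*\in\mathbb R^p$ such that:

- every maximizing sequence of $d(\cdot,s_*)$ converges to $\theta^*$;
- the probabilities $p_i(v|\delta_\theta)$ are positive and $C^2$ near $\theta^*$;
- $A=-\nabla_\theta^2d(\theta^*,s_*)$ is positive definite.

Here we write $\theta$ for $\delta_\theta$. By Lemma II.2, it suffices to check (R) for threshold quantizers when all quantizers are allowed and the log-likelihood ratios are atomless. Define
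$$b=\nabla_\theta\dot d(\theta^*,s_*),\qquad V=\partial_s^2\log[M_X(s)M(\theta^*,s)]\Big|_{s=s_*},\qquad\kappa=\frac{(1-s_*)\,b^{\mathsf T}A^{-1}b}{2M(\theta^*,s_*)V^2}.\tag{8}$$
Also put $q(\gamma)=\operatorname{Var}_{s_*}\big(E_{s_*}[\ell\mid\gamma(x)]\big)$ and $Q_m=\sup_\gamma q(\gamma)$. Thus $Q_m$ is $\operatorname{Var}_{s_*}\ell$ minus the least mean square error of an $m$-level quantizer of $\ell$ under $P_{s_*}$. This is the Lloyd–Max problem [10].

**Theorem IV.2.** *Assume (A) and (R), and let $\alpha_n$ be admissible. Uniformly over $\gamma^n$,*
$$\log\frac{\beta_{n,1}(\alpha_n)}{\beta_n(\gamma^n;\alpha_n)}=\frac{\kappa}{n^2}\sum_{k=1}^nq(\gamma_k)+o\Big(\frac1n\Big).\tag{9}$$
*Consequently,*
$$\frac{\beta_{n,1}(\alpha_n)}{\beta_{n,m}(\alpha_n)}=1+\frac{\kappa Q_m}{n}+o\Big(\frac1n\Big).\tag{10}$$

**Remarks.**

1) The KL distance is indifferent to the initial message [2], but the miss probability is not. If $\kappa>0$, then $\gamma^n$ attains (10) exactly when $n^{-1}\sum_kq(\gamma_k)\to Q_m$. At a fixed level, $s_*=0$, so neither $\kappa$ nor the best $\gamma$ depends on $\alpha$.

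2) Case (c) of Theorem IV.1 occurs. Let $x$ be a Gaussian shift observation. Let $y$ be ternary, with $p_0=(\frac13,\frac13,\frac13)$ and $p_1=(\frac17,\frac27,\frac47)$, and let Y send one bit. Isolating a letter of $H_1$-probability $t$ gives the KL distance $D=\frac13\log\frac{4}{27t(1-t)^2}$. This is largest at both $t=\frac17$ and $t=\frac47$. The two variances are $\frac29\log^23$ and $\frac29\log^2\frac83$. Since $\dot d(\delta,0)=D-(D^2+\operatorname{Var}_0r_\delta)/2$, the function $F$ has a corner at $0$. Switching between equally informative options of different variances is the idea behind timid/bold feedback coding [11].

### B. Reduction to a single sample

As in Lindeberg's replacement method, we introduce interaction one sample at a time. For each $k$, let $\Gamma_k$ be either a single prescribed map $\gamma_k$ or the set of all maps. Let $\beta^{(j)}$ be the least miss probability when $\gamma_k\in\Gamma_k$ for $k\le j$ and the remaining rules are one-way. Thus $\beta_{n,1}=\beta^{(0)}\ge\dots\ge\beta^{(n)}$.

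Fix an arbitrary sequence $j=j_n$. Take a *reference strategy* that attains either $\beta^{(j-1)}$ or $\beta^{(j)}$, in the corresponding class, within a factor $1+n^{-3}$. Let $\lambda$ be its NP threshold, so that $P_0(S<\lambda)=\alpha_n$, and let $\Lambda=\sum_k\log M_k$.

We pass to subsequences freely. Since $j_n$ and the prescribed maps are arbitrary, the resulting estimates are uniform in both.

**Lemma IV.1.** *For large $n$ there is $s=s_n$ with $-\Lambda'(s)=\lambda$. Every subsequence has a further subsequence along which $s\to s_*\in\mathcal S$ and the following hold.*

*(a) If $\rho=0$ and $\sqrt n|\alpha_n-\frac12|\to\infty$, then $n|s|\to\infty$. If $\alpha_n=\frac12$, then $s=O(1/n)$.*

*(b) $\sigma^2:=\sum_{k\ne j}(\log M_k)''(s)\asymp n$. Under (R), $\sigma^2/n\to V$.*

*(c) The $H_0$-density $f$ of $T=S-Z_j$ satisfies, uniformly in $z$,*
$$f(\lambda-z)=\varpi\,e^{-sz}\big[h(z)+O(e^{-cn})\big],\tag{11}$$
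*where $\varpi>0$ does not depend on $z$, and $h$ is smooth with $h(0)=1$ and*
$$h'(0)=O(n^{-1}),\qquad h''(0)=-\sigma^{-2}+O(n^{-3/2}),\qquad\sup|h^{(i)}|\le Cn^{-i/2}\quad(0\le i\le3).\tag{12}$$

*Proof.* See Appendix A. ∎

With this $s$ and $h$, put $\mu=E_s\ell$ and
$$G(\delta,l)=\int e^{-sz}h(l+z)J_\delta(z)\,dz,\qquad H(\delta)=E_sG(\delta,\ell),\qquad W(\omega)=E_sG(\delta_{\gamma(x)},\ell).$$
By Lemma II.1, $G$ is bounded. The value of interaction at sample $j$ is measured by
$$\mathrm{gap}=\sup_{\omega:\,\gamma\in\Gamma_j}W(\omega)-\sup_\delta H(\delta)\ \ge0.$$

Set $c_l=1+h'(0)(l-\mu)-(l^2-E_s\ell^2)/(2\sigma^2)$, so that $c_l=1+O((1+l^2)/n)$. Taylor's formula and (12) give $E_sh(\ell+z)=1+O((1+z^2)/n)$ and
$$h(l+z)=c_l\,E_sh(\ell+z)-\frac{(l-\mu)z}{\sigma^2}+O\big(n^{-3/2}(1+|l|^3)(1+|z|^3)\big).$$
Integrating against $e^{-sz}J_\delta$, we obtain $H(\delta)=d(\delta,s)+O(1/n)$ and
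$$G(\delta,l)=c_lH(\delta)+\frac{l-\mu}{\sigma^2}\,\dot d(\delta,s)+O\big(n^{-3/2}(1+|l|^3)\big).\tag{13}$$
Expanding $h'$ in the same way gives
$$\partial_lG(\delta,l)=\Big(h'(0)-\frac l{\sigma^2}\Big)d(\delta,s)+\frac{\dot d(\delta,s)}{\sigma^2}+O\big(n^{-3/2}(1+l^2)\big).\tag{14}$$
All these errors are uniform in $\delta$. In particular, $\mathrm{gap}=O(1/n)$.

**Lemma IV.2.** *Let $\nu=(1-s_*)/[1-s_*(1-s_*)F(s_*)]$. Let the superscripts $-$ and $+$ refer to reference strategies for $\beta^{(j-1)}$ and $\beta^{(j)}$, respectively. Then*
$$(\nu^-+o(1))\,\mathrm{gap}^--\epsilon_n\ \le\ \log\frac{\beta^{(j-1)}}{\beta^{(j)}}\ \le\ (\nu^++o(1))\,\mathrm{gap}^++\epsilon_n,\tag{15}$$
*where $\epsilon_n=O(n^{-2})$. Under (R), $\epsilon_n=o(n^{-2})$.*

*Proof.* See Appendix B. ∎

It remains to evaluate the gap and sum (15) over $j$.

*Proof of Theorem IV.1.* Let each $\Gamma_k$ contain all maps. Part (a) follows from $\mathrm{gap}=O(1/n)$.

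For (b), we show that $\mathrm{gap}=o(1/n)$. If $\rho>0$, then $F$ is differentiable at $s_*$. Indeed, the objective in (7) is a smooth function of $(s,F(s))$ with positive derivative in its second argument. A corner of the convex function $F$ would make the right derivative of the objective exceed its left derivative, which is impossible at a maximum. By Lemma IV.1(a), there are thus two cases: either $F$ is differentiable at $s_*$, or $s\to0$ with $n|s|\to\infty$.

Choose $\bar\delta$ with $H(\bar\delta)\ge\sup H-n^{-3}$, and put
$$e(l)=\sup_\delta G(\delta,l)-G(\bar\delta,l).$$
Then $\mathrm{gap}\le E_se(\ell)$, and (13) gives $ne(l)\le C(1+|l|^3)$.

Fix $l$, and let $\delta_l$ attain the supremum within $n^{-2}$. Both $\delta=\bar\delta$ and $\delta=\delta_l$ satisfy $d(\delta,s)\ge F(s)-C_l/n$ for some constant $C_l$. By convexity, for small $t>0$ both satisfy
$$F'_-(s-t)-\frac{C_l}{nt}\ \le\ \dot d(\delta,s)\ \le\ F'_+(s+t)+\frac{C_l}{nt}.$$
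Take $t=n^{-1/2}$ in the first case. In the second case take $t=|s|/2$, so that $s-t$ and $s+t$ approach $0$ from the same side. In both cases the length of the displayed interval tends to zero, and (13) gives $ne(l)\to0$. For large $n$, $dP_s/dP_0\le C(e^{a\ell/2}+e^{-s'\ell})$ with a fixed $s'\in(0,1)$. Dominated convergence now gives $n\,\mathrm{gap}\to0$.

For (c), we have $s=O(1/n)$. Let $\zeta=F'_+(0)-F'_-(0)>0$. Choose $\delta^\pm$ attaining $F(\pm n^{-2})$ within $n^{-3}$. Convexity and Lemma II.1(b) give
$$H(\delta^\pm)\ge\sup H-\frac Cn,\qquad\dot d(\delta^+,s)\ge F'_+(0)-\frac Cn,\qquad\dot d(\delta^-,s)\le F'_-(0)+\frac Cn.$$
Hence one of $\dot d(\delta^+,s)-\dot d(\bar\delta,s)$ and $\dot d(\bar\delta,s)-\dot d(\delta^-,s)$ is at least $\zeta/3$.

In the first case, use $\delta^+$ when $\ell>L$ and $\bar\delta$ otherwise. For a large constant $L$, (13) gives
$$\mathrm{gap}\ge P_s(\ell>L)\Big[\frac{(L-\mu)\zeta}{3\sigma^2}-\frac Cn\Big]-O(n^{-3/2})\ge\frac cn.$$
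In the second case, use $\delta^-$ when $\ell<-L$, with the same result. Summing the lower bound in (15) proves (c). ∎

*Proof of Theorem IV.2.* Let $\Gamma_k=\{\gamma_k\}$. Take a small closed ball $\mathcal B$ about $\theta^*$ on which $\nabla^2d(\cdot,s_*)\preceq-A/2$. For $\theta\in\mathcal B$, the functions $J_\theta$ vanish outside a fixed bounded interval. By Lemma II.1(a), the $C^2(\mathcal B)$ norm of $\theta\mapsto\int wJ_\theta$ is at most $C$ times the supremum of $|w|$ on that interval. Therefore (13) and $H=d(\cdot,s)+O(1/n)$ also hold in $C^2(\mathcal B)$.

Call a sequence of functions on $\Theta$ *close* if it converges to $d(\cdot,s_*)$ uniformly on $\Theta$ and in $C^2(\mathcal B)$. By (R), such a function eventually has a unique maximizer, and this maximizer tends to $\theta^*$. The sequence $H$ is close. Let $\bar\theta$ be its maximizer, so that $\nabla H(\bar\theta)=0$. For any close sequence $\tilde G$, Taylor's formula at its own maximizer gives
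$$\max\tilde G-\tilde G(\bar\theta)=\big(\tfrac12+o(1)\big)\,\nabla\tilde G(\bar\theta)^{\mathsf T}A^{-1}\nabla\tilde G(\bar\theta).\tag{16}$$

Define $e(l)$ as before, with $\bar\delta=\bar\theta$. For $|l|\le n^{1/10}$, the functions $G(\cdot,l)$ are uniformly close, and their gradients at $\bar\theta$ are $O((1+|l|^3)/n)$. For larger $|l|$, we have $e(l)\le C\le Cl^{20}/n^2$. Thus $e(l)\le C(1+l^{20})/n^2$ for every $l$.

Put $G_u=E_s[G(\cdot,\ell)\mid\gamma_j(x)=u]$. Then
$$\mathrm{gap}=\sum_uP_s(u)\big[\max G_u-G_u(\bar\theta)\big].$$
Pass to a subsequence on which each $P_s(u)$ converges. By the Cauchy–Schwarz inequality, a cell with $P_s(u)\to0$ contributes $o(n^{-2})$ to the gap and $o(1)$ to $q(\gamma_j)$. For every other cell, $G_u$ is close, and (13) with $\sigma^2/n\to V$ gives
$$\nabla G_u(\bar\theta)=\frac{E_s[\ell\mid u]-\mu}{nV}\,b+o(1/n).$$
Also $\int(1+|\ell|)\,|dP_s-dP_{s_*}|\to0$. Hence (16) yields, for either reference strategy,
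$$\mathrm{gap}=\frac{b^{\mathsf T}A^{-1}b}{2V^2n^2}\,q(\gamma_j)+o(n^{-2}).$$
Since $\nu=(1-s_*)/M(\theta^*,s_*)$, both sides of (15) equal $\kappa q(\gamma_j)/n^2+o(n^{-2})$. Summing over $j$ gives (9), and optimizing over $\gamma^n$ gives (10). ∎

### C. Example: a constant signal in white Gaussian noise

We first show that $\kappa>0$ for threshold quantizers under a mild condition. Let $\theta$ be one threshold, and suppose $\ell_Y$ has a continuous positive $H_0$-density $f_Y$ near it. Let $r_-<\theta<r_+$ be the log-likelihood ratios of the two adjacent cells, and put $\xi_\pm=r_\pm-\theta$. Raising $\theta$ moves mass to the lower cell, at rate $f_Y(\theta)$ under $H_0$ and $e^{-\theta}f_Y(\theta)$ under $H_1$. Differentiating (2) gives
$$\partial_\theta d=f_Y(\theta)e^{-s\theta}I(\theta,s),\qquad I(\theta,s)=\int_{\xi_-}^{\xi_+}e^{-s\xi}(e^\xi-1)\,d\xi.\tag{17}$$
At the optimum $I=0$, while $\dot I=-\int_{\xi_-}^{\xi_+}\xi(e^\xi-1)e^{-s\xi}\,d\xi<0$. Thus $b\ne0$, and $\kappa>0$ whenever (R) holds.

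Now let $x\sim N(i,\sigma_x^2)$ and $y\sim N(i,\sigma_y^2)$ under $H_i$, with one-bit messages, as in [2]. Condition (A) is clear. We verify (R).

Under $H_0$, given the sign of $\xi=\ell_Y-\theta$, the density of $\xi$ is proportional to $e^{-\sigma_y^2\theta\xi}$ times a function of $\xi$ alone. The quantity $e^{-\xi_\pm}$ is the conditional mean of $e^{-\xi}$. Its derivative in $\theta$ is therefore $\sigma_y^2\operatorname{Cov}(e^{-\xi},-\xi)>0$. So $\xi_\pm'<0$, and
$$\partial_\theta I=e^{-s\xi_+}(e^{\xi_+}-1)\,\xi_+'+e^{-s\xi_-}(1-e^{\xi_-})\,\xi_-'<0.$$
As $\theta\to-\infty$ we have $(\xi_-,\xi_+)\to(0,\infty)$, and as $\theta\to\infty$ we have $(\xi_-,\xi_+)\to(-\infty,0)$. Hence $I$ changes sign exactly once, and $d(\cdot,s)$ is strictly unimodal with a nondegenerate maximum.

This proves (R) for $\rho=0$. It also proves (R) for all but countably many admissible $\rho>0$: the function $\mathcal E$ is convex and each maximizer $s$ gives the subgradient $-(1-s)/s$, so $s_*$ is unique wherever $\mathcal E$ is differentiable.

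Under $P_{s_*}$ we have $x\sim N(s_*,\sigma_x^2)$. The best one-bit quantizer of a Gaussian variable splits at its mean [10], so $Q_2=2/(\pi\sigma_x^2)$ and
$$\frac{\beta_{n,1}}{\beta_{n,2}}=1+\frac{2\kappa}{\pi\sigma_x^2\,n}+o\Big(\frac1n\Big),\qquad\kappa>0.$$
Interaction therefore helps strictly for all large $n$. At every fixed level, an asymptotically optimal initial bit is the sign of $x$.

## V. Generalizations

### A. Multiple-step memoryless interactive fusion

In the $N$-step memoryless process of [2], with $N\ge3$ odd, the sensors alternately exchange bits for each sample. Each bit depends only on the sender's observation and the last bit received. The FC keeps $x$ and the last bit from Y. Let $\beta_n^{[N]}$ be the least miss probability at level $\alpha_n$.

**Corollary V.1.** *Let $\ell_Y$ be atomless, and let the assumptions of Theorem IV.2 hold for one-bit threshold quantizers. Then*
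$$\kappa Q_{N-1}\le\liminf_nn\log\frac{\beta_{n,1}}{\beta_n^{[N]}}\le\limsup_nn\log\frac{\beta_{n,1}}{\beta_n^{[N]}}\le\kappa\operatorname{Var}_{s_*}\ell.$$

*Proof.* Given $x$, the behavior of X is described by an initial bit and a list of maps $\{0,1\}\to\{0,1\}$. There are finitely many such lists, and each makes Y's last bit a binary quantizer of $y$. So the process is an XYX process with some finite $m$. The upper bound follows from (10) and $Q_m\le\operatorname{Var}_{s_*}\ell$.

For the lower bound, we show that X can select among any $N-1$ thresholds. This is clear for $N=3$. Suppose a set of thresholds in $[\theta_-,\theta_+]$ is already available. In one more round trip, let Y compare $\ell_Y$ with $\theta_-$ on receiving $1$, and with $\theta_+$ on receiving $0$. If X returns Y's previous bit, Y repeats that bit. If X sends a constant, it selects $\theta_-$ or $\theta_+$. Each round trip thus adds two thresholds. Lemma II.2 gives $\beta_n^{[N]}\le\beta_{n,N-1}$, and (10) applies. ∎

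Since $\ell$ has a density, $Q_m$ increases strictly to $\operatorname{Var}_{s_*}\ell$. The two bounds therefore meet as $N\to\infty$. If $\kappa>0$, five steps are strictly better than three for all large $n$, although the exponents agree.

### B. Multiple sensors and soft outputs

The family $\mathcal D$ is arbitrary, so the three theorems already cover $K$ peripheral sensors with multi-level outputs. For conditionally independent sensors, $M(\theta,s)$ is a product over sensors and $d(\theta,0)$ is a sum. Formula (17) gains only a positive factor, so the criterion for $\kappa>0$ is unchanged. The verification of (R) likewise extends to any number of one-bit Gaussian sensors.

Consider also a two-sensor protocol with finitely many messages and full memory within each sample, in which Y sends $L$ bits in total. As in the proof of Corollary V.1, it is an XYX process with finite $m$ and $2^L$-level quantizers. Theorem III.1 and Theorem IV.1(a),(b) therefore bound its gain over one-way fusion with $L$ bits.

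## VI. Conclusion

For sample-by-sample interactive fusion, the bound $e^{o(n)}$ on the gain from interaction improves to $O(1)$ at a fixed level under third moments. Under (A) it improves to $1+o(1)$, apart from the exception at level $1/2$. Under (R) the gain is $1+\kappa Q_m/n+o(1/n)$, and the design of the initial message reduces to mean square quantization. The limit of the ratio for a discrete FC observation, and the effect of feedback across samples, are not determined here.

## Appendix A: Proof of Lemma IV.1

*Uniform estimates.* Let $s$ range over a compact subset of $(-a/2,1)$. Tilt the $H_0$-law of each $Z_k$ by $e^{-sZ_k}/M_k(s)$, and let $\chi_k$ be the tilted characteristic function. The tilted moments are bounded by Lemma II.1(b).

Let $f_X$ be the $H_0$-density of $\ell$. By (A), $e^{-sz}f_X(z)$ is bounded in $L^2$. The tilted density of $Z_k$ is at most a positive combination of translates of this function, with total weight $\sum_uM(\delta_{k,u},s)/M_k(s)\le Cm$. It is therefore bounded in $L^2$, and so is $\chi_k$.

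The difference $D$ of two independent tilted copies of $Z_k$ thus has a bounded density, and $|D|\le C_1$ with probability at least $3/4$. For $t\ne0$, the set
$$\{|z|\le C_1:\operatorname{dist}(tz,2\pi\mathbb Z)\le\varepsilon\min(|t|,1)\}$$
has length $O(\varepsilon)$, uniformly in $t$. For a small fixed $\varepsilon$, it has probability at most $1/4$. Since $1-|\chi_k(t)|^2=E(1-\cos tD)$, we get
$$|\chi_k(t)|\le e^{-c\min(t^2,1)},\qquad c\le(\log M_k)''(s)\le C,\tag{18}$$
where the lower bound on the variance follows by letting $t\to0$.

The tilted mean of $S$ is $\lambda_s=-\Lambda'(s)$. By the central limit theorem, both $[\lambda_s-\sqrt n,\lambda_s)$ and $[\lambda_s,\lambda_s+\sqrt n]$ have tilted probability at least $c$. Undoing the tilt gives
$$\begin{aligned}\log P_1(S\ge\lambda_s)&=\Lambda(s)-(1-s)\lambda_s+O(\sqrt n),\\ \log P_0(S<\lambda_s)&=\Lambda(s)+s\lambda_s+O(\sqrt n)\qquad(s\ge0).\end{aligned}\tag{19}$$
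The reference strategy has miss probability $\beta\le2\beta_{n,1}$. Chernoff's bound for a fixed quantizer therefore gives
$$\log\beta\le-n\mathcal E(\rho)+o(n).\tag{20}$$

We next locate $s$ and prove that
$$\frac1n\sum_kE_{s_*}\big[F(s_*)-d(\delta_{k,u_k},s_*)\big]\to0.\tag{21}$$

*The case $\rho=0$.* For small fixed $\varepsilon>0$, Chernoff's bound gives
$$\log\alpha_n\le\varepsilon(\lambda-E_0S)+Cn\varepsilon^2,\qquad\log(1-\alpha_n)\le-\varepsilon(\lambda-E_0S)+Cn\varepsilon^2.$$
Hence $\lambda-E_0S=o(n)$. By (18), the equation $\lambda_s=\lambda$ has a solution $s\to0$, and $n|s|\asymp|\lambda-E_0S|$. The Berry–Esseen theorem now gives (a). By (19), $\log\beta=-E_0S+o(n)$. Together with (20) and $\mathcal E(0)\ge K_*$, this proves (21).

*The case $\rho>0$.* On $(0,1)$, (3) gives $\Lambda\ge n\Lambda_*$. Also $\log M_X(s)+\log E_0e^{-s\ell_Y}\le\Lambda_*(s)\le0$, so $\Lambda_*(s)\to0$ as $s\uparrow1$. Choose $s_1<1$ with $-\Lambda_*(s_1)/s_1<\mathcal E(\rho)/2$.

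By convexity, $\Lambda'(s_1)\ge\Lambda(s_1)/s_1$. If $\lambda\le\lambda_{s_1}$, then (19) would give $\log\beta\ge\Lambda(s_1)/s_1-O(\sqrt n)$, contradicting (20). Moreover, $\lambda<E_0S$ for large $n$, because $\alpha_n\to0$. Hence $\lambda=\lambda_s$ for some $s\in(0,s_1)$.

By (19), $-\log\alpha_n=O(ns^2+\sqrt n)$, so $s$ stays away from zero. Again by (19),
$$(1-s)\log\alpha_n+s\log\beta=\Lambda(s)+O(\sqrt n).$$
With (20), this yields
$$\mathcal E(\rho)-o(1)\le\frac{-\Lambda(s)/n-(1-s)\rho}{s}\le\frac{-\Lambda_*(s)-(1-s)\rho}{s}\le\mathcal E(\rho).$$
Every limit point of $s$ thus lies in $\mathcal S$, and $\Lambda(s)/n-\Lambda_*(s)\to0$. Now (3) and Lemma II.1(b) give (21).

*Part (b).* The relation $\sigma^2\asymp n$ follows from (18). Under (R), (21) shows that $\theta_{k,u_k}\to\theta^*$ in probability when $k$ is uniform. Hence $M_k$ and its first two derivatives at $s$ converge, in mean over $k$, to those of $M_X(\cdot)M(\theta^*,\cdot)$ at $s_*$. They are bounded, and $M_k$ is bounded below, so $\sigma^2/n\to V$.

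*Part (c).* Let $\chi=\prod_{k\ne j}\chi_k$. The density of $T$ need not be smooth, so we keep only its low frequencies:
$$f^\flat(z)=\frac1{2\pi}\int_{-1}^1e^{-\mathrm itz}\chi(t)\,dt.$$
Using the $L^2$ bound for two factors and (18) for the rest, we get $\int_{|t|>1}|\chi|=O(e^{-cn})$. So the tilted density of $T$ is $f^\flat+O(e^{-cn})$.

We use the following bound [12, Ch. V, Lemma 1]. For a standardized sum of independent variables with third-moment Lyapunov ratio $L_n$, the characteristic function differs from $e^{-t^2/2}$ by at most $16L_n|t|^3e^{-t^2/3}$ on $|t|\le1/(4L_n)$. Here $L_n\asymp n^{-1/2}$, and (18) controls the remaining frequencies. Let $\mu_T$ be the tilted mean of $T$ and $\varphi$ the standard normal density. Fourier inversion gives
$$\sup_\xi\big|\sigma^{i+1}(f^\flat)^{(i)}(\mu_T+\sigma\xi)-\varphi^{(i)}(\xi)\big|=O(n^{-1/2}),\qquad0\le i\le3.$$
The difference $\lambda-\mu_T$ is the tilted mean of $Z_j$, which is $O(1)$. In particular, $f^\flat(\lambda)\asymp n^{-1/2}$. Now (11) and (12) follow with
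$$h(z)=\frac{f^\flat(\lambda-z)}{f^\flat(\lambda)},\qquad\varpi=e^{s\lambda}f^\flat(\lambda)\prod_{k\ne j}M_k(s).\qquad∎$$

## Appendix B: Proof of Lemma IV.2

Let $\omega_0$ be the reference rule at sample $j$. Replace it by $\omega$ and keep the other rules. Let $S_\omega$ be the new log-likelihood ratio and $\beta(\omega)$ the new NP miss probability. Put $B=\varpi e^{-\lambda}M_X(s)$ and
$$\Phi_\omega(t)=B^{-1}e^{-\lambda-t}\big[E_0g(S_\omega-\lambda-t)-\alpha_n\big].$$
Its derivative is $B^{-1}e^{-\lambda-t}[\alpha_n-P_0(S_\omega<\lambda+t)]$. Thus $\Phi_\omega$ is unimodal, and evaluating it at the NP threshold gives $\max\Phi_\omega=\beta(\omega)/B$.

By (11) and (12), the $H_0$-density of $S_{\omega_0}$ at $\lambda+t$ is $\varpi e^{st}M_j(s)[1+O((1+t^2)/n)]$. Integrating, we find
$$\frac1{\nu_n}:=\Phi_{\omega_0}(0)=\frac{M_j(s)\,[1+O(1/n)]}{(1-s)M_X(s)},\qquad\Phi_{\omega_0}(t)\le\frac1{\nu_n}-c\min(t^2,1).\tag{22}$$
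By (4),
$$E_0g(S_\omega-\lambda-t)=E_0g(T+\ell-\lambda-t)-E_0\int f(\lambda+t-\ell-z)J_{\delta_{\gamma(x)}}(z)\,dz.$$
The first term does not depend on $\omega$. Put $W_t(\omega)=E_sG(\delta_{\gamma(x)},\ell-t)$ and $\Delta_t=W_t(\omega)-W_t(\omega_0)$. Then (11) gives
$$\Phi_\omega(t)=\Phi_{\omega_0}(t)-e^{-(1-s)t}\big[\Delta_t+O(e^{-cn})\big].\tag{23}$$
Here $\Delta_t$ is bounded. By (14), $\partial_t\Delta_t=O(1/n)$ on bounded intervals.

Suppose $\Delta_0\ge-o(1)$. Then
$$\Phi_\omega(-1)-\Phi_\omega(0)\le-c-(e^{1-s}-1)\Delta_0+o(1)<0,$$
so the maximum of $\Phi_\omega$ lies in $t\ge-1$.

*Step 1: $W(\omega_0)\to F(s_*)$.* Every rule satisfies
$$W(\omega)=E_s\,d(\delta_{\gamma(x)},s)+O(1/n)\le F(s_*)+o(1).$$
If the claim fails, then along a subsequence some one-way $\omega$ has $\Delta_0\ge\varepsilon>0$. For a large constant $t_0$ and all $t\ge t_0$, (22) and (23) give $\Phi_\omega(t)\le1/\nu_n-c/2$. On $[-1,t_0]$ we have $\Delta_t\ge\varepsilon/2$, so $\Phi_\omega$ is again below $1/\nu_n$ by a constant. Thus $\omega$ improves the miss probability by a constant factor. One-way rules are allowed in both classes, so this contradicts the choice of the reference strategy.

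By (3) and (22), it follows that $\nu_n\to\nu$.

*Step 2: the effect of a replacement.* Suppose also that $W(\omega)\to F(s_*)$. Then $\Delta_0\to0$ and $\Phi_\omega(1)<\Phi_\omega(0)$, so the maximum of $\Phi_\omega$ lies in $[-1,1]$. Put $\eta=\sup_{|t|\le1}|\partial_t\Delta_t|=O(1/n)$. On $[-1,1]$, (22) and (23) give
$$\Phi_\omega(t)\le\frac1{\nu_n}-\Delta_0-ct^2+C|t|(|\Delta_0|+\eta)+O(e^{-cn}).$$
Maximizing over $t$, we obtain
$$\frac{\beta(\omega)}{\beta(\omega_0)}\le1-\nu_n(\Delta_0-C\Delta_0^2)+C\eta^2+O(e^{-cn}).\tag{24}$$

Under (R), the convergence of $W(\omega)$ and $W(\omega_0)$ forces the quantizers selected by both rules to tend to $\theta^*$ in $P_s$-probability. The bounded quantities $d$ and $\dot d$ in (14) then have the same limits for both rules. Hence $\eta=o(1/n)$.

*Step 3: the two bounds.* Suppose the reference strategy is for $\beta^{(j-1)}$. Then $\omega_0$ is one-way, so $W(\omega_0)\le\sup H$. Choose $\omega$, with $\gamma\in\Gamma_j$, within $n^{-3}$ of the supremum of $W$. Then $\Delta_0\ge\mathrm{gap}^--n^{-3}$ and $\beta^{(j)}\le\beta(\omega)$.

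Suppose instead that the reference strategy is for $\beta^{(j)}$. Choose a one-way $\omega$ within $n^{-3}$ of $\sup H$. Then $\Delta_0\ge-\mathrm{gap}^+-n^{-3}$ and $\beta^{(j-1)}\le\beta(\omega)$.

In both cases (24) applies. The function $t-Ct^2$ increases near zero, and $\mathrm{gap}^\pm=O(1/n)$. Taking logarithms gives (15) with $\epsilon_n=O(\eta^2+n^{-3})$. ∎
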